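\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\title[Distribution steering by comparison of policies]{A short proof of the first-order condition for discrete-time distribution steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{distribution steering, Markov policy, policy improvement, Pontryagin principle}

\subjclass[2020]{49K45, 90C40, 93C55}


\begin{document}

\begin{abstract}
We give a short proof of the Pontryagin-type principle of Dom\'inguez Corella and Gonz\'alez-S\'anchez for distribution steering in discrete time. A comparison of two Markov policies reduces it to Fermat's rule in finite dimensions. The control set is assumed convex, and the dynamics and the optimal policy differentiable. The growth and uniform continuity hypotheses of the original theorem are not needed.
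\end{abstract}

\maketitle

\section{Introduction}
In distribution steering, one looks for a feedback law that brings a random initial state close to a prescribed final distribution. Dom\'inguez Corella and Gonz\'alez-S\'anchez \cite{DG} describe the target by a transport map $\mathfrak t$, and minimize $\frac12\mathbb E|x_T-\mathfrak t(x_0)|^2$ over the Markov policies of a discrete-time system. Their main result, \cite[Theorem 2.2]{DG}, gives an adjoint equation and a variational inequality for sufficiently smooth optimal policies, with an explicit adjoint.
\smallbreak
This note contains a simpler proof of that result. The original proof, the only one we know of, linearizes the system along a convex perturbation of the policy and estimates the remainder uniformly in the state. It then differentiates under the expectation and passes from an integral inequality to a pointwise one. We replace these four operations by one comparison: at a fixed time, switch to a fixed control on exactly those states where doing so is better. By optimality, these states are visited with probability zero. Hence the optimal control almost surely minimizes an explicit function of finitely many variables, and it remains to apply the chain rule to that function.
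\smallbreak
Since no expectation is differentiated, the argument needs no bounds on the dynamics, the policy, or their derivatives. It also avoids a difficulty in the original proof. The Gateaux differential computed there can fail to exist under the hypotheses of \cite{DG}; see Section \ref{ex:gateaux}.
\smallbreak
The ideas involved are classical. The comparison is Howard's policy improvement step \cite{Howard}. Here the cost depends on $x_0$, which the policy no longer observes at later times, so the comparison is made conditionally on the current state, as in Radner's person-by-person optimality \cite{Radner}. It is an elementary instance of the interchange of minimization and integration; cf.\ \cite[Theorem 14.60]{RW}. Obtaining an adjoint equation from a pointwise minimum is the envelope argument of dynamic programming; see, e.g., \cite[Chapter 3]{Bertsekas}. We use no theorem from these works.
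\smallbreak
Among maximum principles for feedback controls, we mention \cite{DH}, on which \cite{DG} is based and whose explicit adjoint comes from \cite{AKV}. Hu and Jiang \cite[Section 3.1]{HJ} work, as we do, with the continuation generated by the optimal feedback; they treat diffusions with sampled controls, using convex perturbations and bounded derivatives. Our last step, in which the derivative of the policy drops out of the adjoint equation, is a condensed form of Step 4 in \cite[Section 3.2]{DG}. A similar cancellation occurs in \cite{HJ}.
\smallbreak
After fixing notation, we state the results in Section 2, where we also give two examples on integrability. Section 3 contains the proofs, which do not depend on the examples.
\smallbreak
{\sc Notation.} Vectors are columns, $Dg$ is the Jacobian matrix of $g$, and $\nabla h=(Dh)^\top$ for scalar $h$. Differentiability is meant in the sense of Fr\'echet. The product $\prod_{s=t}^{r}M_s$ stands for $M_t\cdots M_r$, and for the identity if $r<t$. For a convex set $U\subset\mathbb R^m$ and $v\in U$, we write
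\[
N_U(v):=\{w\in\mathbb R^m:\ \langle w,u-v\rangle\le0\ \text{ for all } u\in U\}.
\]

Conditional expectations have their usual extended meaning. If $\xi$ is integrable on each of a sequence of events $\Omega_k\in\sigma(z)$ increasing to the whole space, then $\mathbb E[\xi\,|\,z]:=\mathbb E[1_{\Omega_k}\xi\,|\,z]$ on $\Omega_k$. This does not depend on the sequence, and it is the ordinary conditional expectation when $\xi$ is integrable. For an integrable random vector $\eta$ and a $\sigma(z)$-measurable matrix $M$, the choice $\Omega_k=\{|M|\le k\}$ gives
\begin{equation}\label{pull}
\mathbb E[M\eta\,|\,z]=M\,\mathbb E[\eta\,|\,z].
\end{equation}
The statement in \cite{DG} already requires such a convention; see Section \ref{ex:adjoint}.

\section{Problem formulation and results}

\subsection{The model}
The setting is that of \cite{DG}. The data are a horizon $T\in\mathbb N$, a nonempty Borel set $U\subset\mathbb R^m$, Borel maps $f_0,\dots,f_{T-1}:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\mathfrak t:\mathbb R^n\to\mathbb R^n$, and a random vector $x_0$ in $\mathbb R^n$. Both $x_0$ and $\mathfrak t(x_0)$ are square integrable.
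\smallbreak
Let $\Phi$ be the set of \textit{Markov policies}, that is, of sequences $\varphi=\{\varphi_t\}_{t=0}^{T-1}$ of Borel maps $\varphi_t:\mathbb R^n\to U$. Each policy generates the states $x_0^\varphi=x_0$ and $x_{t+1}^\varphi=f_t\big(x_t^\varphi,\varphi_t(x_t^\varphi)\big)$. The problem is
\[
(\mathcal P)\qquad \min_{\varphi\in\Phi}\ \mathcal J(\varphi),\qquad \mathcal J(\varphi):=\frac12\,\mathbb E|x_T^\varphi-\mathfrak t(x_0)|^2,
\]
and a policy is \textit{optimal} if it attains the minimum and has finite cost.
\smallbreak
Given an optimal policy $\hat\varphi$, we abbreviate $x_t:=x_t^{\hat\varphi}$ and $u_t:=\hat\varphi_t(x_t)$. Let $g_t$ be the map that sends a state at time $t$ to the final state reached from it under $\hat\varphi$:
\begin{equation}\label{flow}
g_T(x):=x,\qquad g_t(x):=g_{t+1}\big(f_t(x,\hat\varphi_t(x))\big).
\end{equation}
Thus $x_T=g_t(x_t)$ for every $t$. For $t\in\{0,\dots,T-1\}$, choose a Borel map $y_t:\mathbb R^n\to\mathbb R^n$ with $y_t(x_t)=\mathbb E[\mathfrak t(x_0)\,|\,x_t]$, and put
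\begin{equation}\label{Q}
Q_t(x,u):=\frac12\,\big|g_{t+1}\big(f_t(x,u)\big)-y_t(x)\big|^2.
\end{equation}
This measures the distance to the expected target if one applies $u$ at time $t$ and follows $\hat\varphi$ afterwards.

\begin{proposition}\label{prop}
Let $\hat\varphi$ be optimal for $(\mathcal P)$, and suppose that all the maps $f_t$ and $\hat\varphi_t$ are continuous. Then, almost surely,
\begin{equation}\label{min}
Q_t(x_t,u_t)\le Q_t(x_t,u)\qquad\forall u\in U,\quad\forall t\in\{0,\dots,T-1\}.
\end{equation}
\end{proposition}

\subsection{The variational principle}
Differentiating in \eqref{min} yields the principle. To state it, we write
\[
A_t:=\frac{\partial f_t}{\partial x}(x_t,u_t),\qquad B_t:=\frac{\partial f_t}{\partial u}(x_t,u_t),\qquad K_t:=D\hat\varphi_t(x_t).
\]

\begin{theorem}\label{main}
Let $\hat\varphi$ be optimal for $(\mathcal P)$, and assume that
\begin{itemize}
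\item[(i)] $U$ is convex;
\item[(ii)] $f_t$ and $\hat\varphi_t$ are differentiable for each $t\in\{0,\dots,T-1\}$.
\end{itemize}
Define
\begin{equation}\label{adjoint}
p_t:=\Big[\prod_{s=t}^{T-1}(A_s+B_sK_s)^\top\Big]\,\mathbb E\big[x_T-\mathfrak t(x_0)\,\big|\,x_{t-1}\big],\qquad t\in\{1,\dots,T\}.
\end{equation}
Then the following hold almost surely.
\begin{enumerate}
\item[(a)] $p_T=x_T-\mathbb E[\mathfrak t(x_0)\,|\,x_{T-1}]$, and
\[
\mathbb E[p_t\,|\,x_t]=A_t^\top p_{t+1}\qquad\forall t\in\{1,\dots,T-1\}.
\]
\item[(b)] For every $t\in\{0,\dots,T-1\}$,
\[
0\in B_t^\top p_{t+1}+N_U(u_t).
\]
\end{enumerate}
\end{theorem}

The adjoint and the conclusions are those of \cite[Theorem 2.2]{DG}. That theorem assumes, in addition, that $|f_t(x,u)|\le m_t(1+|x|+|u|)$ for some constants $m_t$, and that the partial derivatives of $f_t$ and $\hat\varphi_t$ are uniformly continuous. For $U=\mathbb R^m$ the normal cone is $\{0\}$, and (b) becomes $B_t^\top p_{t+1}=0$, which is \cite[Corollary 2.3]{DG}.

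\subsection{Two examples}
Both examples satisfy all the hypotheses of \cite[Theorem 2.2]{DG}. The first shows why we do not differentiate $\mathcal J$, and the second explains our convention on conditional expectations.

\subsubsection{A cost with no Gateaux differential}\label{ex:gateaux}
Take $n=m=2$, $T=3$, $U=\mathbb R^2$, $f_t(x,u)=u$ and $\mathfrak t=0$. Let $x_0=(\xi,0)$, where $\mathbb E\xi^2<\infty$ and $\mathbb E\xi^4=\infty$. The policy
\[
\hat\varphi_0(a,b)=(a,0),\qquad \hat\varphi_1(a,b)=(a^2,b),\qquad \hat\varphi_2(a,b)=(ab,0)
\]
has affine derivatives, and it is optimal because $x_3=0$. Adding the constant $(0,\varepsilon)$ to $\hat\varphi_0$ changes the final state to $(\varepsilon\xi^2,0)$, so the cost becomes infinite for every $\varepsilon>0$. Formula (3.2) of \cite{DG} would give the directional derivative $0$. The proof in \cite{DG} therefore needs a further localization of the variations, although its conclusion is correct by Theorem \ref{main}.

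\subsubsection{A nonintegrable adjoint}\label{ex:adjoint}
Take $n=m=1$, $T=4$, $U=\{0\}$, $\mathfrak t=0$ and
\[
f_t(x,u)=F(x):=x+x\sin\big(2\pi\sqrt{|x|}\big).
\]
Then $|F(x)|\le2|x|$. The derivative
\[
F'(x)=1+\sin\big(2\pi\sqrt{|x|}\big)+\pi\sqrt{|x|}\cos\big(2\pi\sqrt{|x|}\big)
\]
is uniformly continuous, since it is continuous and $F''$ is bounded on $\{|x|\ge1\}$. Let $x_0$ take the values $\pm k^2$, $k=1,2,\dots$, with probabilities proportional to $k^{-6}$. Then $\mathbb Ex_0^2<\infty$ and $x_t=x_0$ for all $t$, so the only policy is optimal. On $\{x_0=\pm k^2\}$ we have $p_1=\pm k^2(1+\pi k)^3$. Hence the positive and negative parts of $p_1$ both have infinite expectation.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop}}
Fix $t$, and let $\varphi\in\Phi$ agree with $\hat\varphi$ at all times other than $t$. Its final state $x_T^\varphi=g_{t+1}\big(f_t(x_t,\varphi_t(x_t))\big)$ is a function of $x_t$. Since $y_t(x_t)$ is the orthogonal projection of $\mathfrak t(x_0)$ onto the square integrable functions of $x_t$, Pythagoras' theorem gives
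\begin{equation}\label{pyth}
\mathcal J(\varphi)=\mathbb E\,Q_t\big(x_t,\varphi_t(x_t)\big)+\frac12\,\mathbb E|y_t(x_t)-\mathfrak t(x_0)|^2,
\end{equation}
both sides being infinite if $x_T^\varphi$ is not square integrable. The last term is finite and does not depend on $\varphi$.
\smallbreak
Now fix $u\in U$ and take the Borel map
\[
\varphi_t(x):=\begin{cases}
u&\text{if } Q_t(x,u)<Q_t(x,\hat\varphi_t(x)),\\
\hat\varphi_t(x)&\text{otherwise.}
\end{cases}
\]
By \eqref{pyth}, the inequality $\mathcal J(\hat\varphi)\le\mathcal J(\varphi)$ reads
\[
\mathbb E\,Q_t(x_t,u_t)\le\mathbb E\min\big\{Q_t(x_t,u_t),\,Q_t(x_t,u)\big\}.
\]
The left side is finite, so $Q_t(x_t,u_t)\le Q_t(x_t,u)$ almost surely. Outside a single null set, this holds for all $t$ and all $u$ in a countable dense subset of $U$. Since $Q_t$ is continuous in $u$, \eqref{min} follows. \qed

\subsection{Proof of Theorem \ref{main}}
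Let $t\in\{0,\dots,T-1\}$. The chain rule in \eqref{flow} gives
\begin{equation}\label{chain}
Dg_t(x_t)^\top=(A_t+B_tK_t)^\top Dg_{t+1}(x_{t+1})^\top.
\end{equation}
As $Dg_T=I$, the matrix product in \eqref{adjoint} is $Dg_t(x_t)^\top$. Since $x_T$ is a function of $x_t$, we obtain
\begin{equation}\label{p}
p_{t+1}=Dg_{t+1}(x_{t+1})^\top\big(x_T-y_t(x_t)\big).
\end{equation}
For $t=T-1$, this is the formula for $p_T$ in (a).
\smallbreak
\noindent\textbf{Step 1} \textit{(The variational inequality)}. Fix an outcome at which \eqref{min} and \eqref{p} hold, and consider the differentiable function $h:=Q_t(x_t,\cdot)$ on $\mathbb R^m$. By \eqref{Q} and \eqref{p},
\[
\nabla h(u_t)=B_t^\top p_{t+1}.
\]
The point $u_t$ minimizes $h$ on the convex set $U$, so $\langle\nabla h(u_t),u-u_t\rangle\ge0$ for all $u\in U$. This is (b).
\smallbreak
\noindent\textbf{Step 2} \textit{(The adjoint equation)}. Because $\hat\varphi_t$ takes values in $U$, the function $h\circ\hat\varphi_t$ attains its minimum over $\mathbb R^n$ at $x_t$. Its gradient vanishes there, that is,
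\[
K_t^\top B_t^\top p_{t+1}=0.
\]
For $t\ge1$ we have $\sigma(x_t)\subset\sigma(x_{t-1})$. Using \eqref{pull} and the tower property, and then \eqref{chain} and \eqref{p}, we conclude that
\[
\mathbb E[p_t\,|\,x_t]=Dg_t(x_t)^\top\big(x_T-y_t(x_t)\big)=(A_t+B_tK_t)^\top p_{t+1}=A_t^\top p_{t+1}
\]
almost surely. This proves (a). \qed

\end{document}
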